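# Non-Stationary Borda Dueling Bandits: Log-Free and Gap-Dependent Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A dueling bandit learner compares two of $K$ arms in each of $T$ rounds and sees which one wins. When preferences change, it must track the current Borda winner, preferably without being told how much change to expect. Suk and Agarwal (2024) achieved dynamic regret $\tilde O(\tilde L^{1/3}K^{1/3}T^{2/3})$ for an unknown number $\tilde L$ of significant phases.

We strengthen their theorem in three ways. First, we remove every logarithmic factor, so that the minimax rate is attained adaptively up to a universal constant. Second, we replace the significant phases by the best segmentation in hindsight, which can lower the bound by a power of $T$. Third, we give another algorithm that adapts to the Borda gaps. With $S$ winner phases and gaps at least $\Delta$, its regret is $\tilde O(\min\{(KS)^{1/3}T^{2/3},\sqrt{KST/\Delta}\})$, with neither $S$ nor $\Delta$ known. A lower bound shows that it is optimal, up to logarithms, for every list of gaps below a fixed constant.

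## 1 Introduction

In dueling bandits, feedback consists of noisy comparisons between pairs of arms. The *Borda score* of an arm is its probability of beating a random opponent, and a *Borda winner* maximizes this score. Estimating a score requires duels against poor arms. As a result, the stationary minimax regret is of order $K^{1/3}T^{2/3}$, up to logarithms (Saha et al., 2021).

Saha and Gupta (2022) gave the first Borda dynamic regret bound for changing preferences, with an algorithm tuned to the number of switches. The best guarantee we know of is Theorem 1 of Suk and Agarwal (2024). They divide time at *significant switches* $\tau_i$ and prove, with no tuning to the $\tau_i$, that

$$\mathbb E[\mathrm{Reg}]\le \tilde O\Big(\sum_i K^{1/3}(\tau_{i+1}-\tau_i)^{2/3}\Big).\tag{1}$$

Their proof loses a factor $\log K\log^2T$ against the lower bound. Moreover, a brief disturbance counts as a significant switch even when ignoring it costs almost nothing.

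**Question #1.** *Can the minimax rate be attained adaptively up to a constant, while paying for a disturbance only what it costs to ignore it?*

The lower bound behind the rate $T^{2/3}$ uses nearly tied arms. Yet the algorithm of Suk and Agarwal explores with probability at least $\min\{1,(K/t)^{1/3}\}$ in round $t$. It therefore pays order $T^{2/3}$ even when the winner is always clear. They leave instance-dependent rates as an open direction.

**Question #2.** *How does the optimal dynamic regret depend on the Borda gaps, and can this dependence be attained adaptively?*

Theorem 2 answers the first question affirmatively. Theorems 1 and 4 answer the second up to logarithms. All results hold for the weighted Borda scores of Suk and Agarwal, with any known weight. Further literature is discussed in Appendix E.

### 1.1 Tabular Summary of Contributions

The measures $\Psi$ and $\Psi_{\rm gap}$ are defined in Section 2.1. In every environment,
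$$\Psi_{\rm gap}\le 2\Psi\le 4\sum_iK^{1/3}(\tau_{i+1}-\tau_i)^{2/3},$$
and each inequality can be loose by a power of $T$.

| Result | Regret upper bound | Log factors? | Adaptive? |
|---|---|---|---|
| Saha and Gupta (2022) | $S^{1/6}K^{-1/3}T^{5/6}+S^{1/2}K^{1/3}T^{2/3}$ | Yes | No |
| Suk and Agarwal (2024) | $\sum_iK^{1/3}(\tau_{i+1}-\tau_i)^{2/3}$ | Yes | Yes |
| Theorem 2 | $\Psi$ | **No** | Yes |
| Theorem 4 | $\Psi_{\rm gap}$ | Yes | Yes |
| Corollary 5 (gaps at least $\Delta$) | $\min\{(KS)^{1/3}T^{2/3},\sqrt{KST/\Delta}\}$ | Yes | Yes |

## 2 Setup

There are $K\ge2$ arms and $T\ge2$ rounds. An *environment* is a sequence of matrices $P_t\in[0,1]^{K\times K}$, fixed in advance, with $P_t(a,a')+P_t(a',a)=1$. In round $t$ the learner picks arms $(i_t,j_t)$, possibly equal, and observes an independent $\mathrm{Ber}(P_t(i_t,j_t))$ variable. For a known probability vector $w$ on $[K]$, put

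$$b_t(a)=\sum_{a'}w(a')P_t(a,a'),\qquad \delta_t(a)=\max_{a'}b_t(a')-b_t(a),\qquad \mathrm{Reg}=\sum_{t=1}^T\frac{\delta_t(i_t)+\delta_t(j_t)}2 .$$

Uniform $w$ gives the usual Borda dynamic regret.

**Notation.** A set of rounds in a subscript denotes a sum, as in $\delta_I(a)=\sum_{t\in I}\delta_t(a)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We use the increasing, subadditive functions
$$r(n)=K^{1/3}n^{2/3},\qquad \phi(n)=\min\{n,\sqrt{Kn}\}.$$

### 2.1 Non-Stationarity Measures

**Definition 1** (Suk and Agarwal, 2024). Let $\tau_0=1$. Let $\tau_{i+1}$ be the first $t>\tau_i$ such that every arm $a$ has rounds $\tau_i\le s_1<s_2\le t$ with $\delta_{[s_1,s_2]}(a)\ge r(s_2-s_1)$, or $T+1$ if there is no such $t$. The intervals $[\tau_i,\tau_{i+1})$ are the *significant phases*, and $\tilde L$ is their number.

**Definition 2.** A *segmentation* is a partition of $[T]$ into intervals $I_i$ of lengths $n_i$, with an arm $u_i$ for each. Its regret is $A=\sum_i\delta_{I_i}(u_i)$. Let

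$$\Phi(I,u)=\min_{\epsilon>0}\Big\{\epsilon|I|+\frac1{\epsilon|I|}\sum_{t\in I}\sum_{a\ne u}\frac1{\epsilon+\delta_t(a)}\Big\}.$$

Minimizing over all segmentations, define

$$\Psi=\min\Big\{A+\sum_i r(n_i)\Big\},\qquad \Psi_{\rm gap}=\min\Big\{A+\sum_i\Phi(I_i,u_i)\Big\}.$$

We always have
$$\phi(|I|)\le\Phi(I,u)\le2r(|I|).\tag{2}$$
For the upper bound, take $\epsilon=(K/|I|)^{1/3}$. For the lower bound, the minimand is at least $|I|$ when $\epsilon\ge1$, and at least $\epsilon|I|+K/(4\epsilon)\ge\sqrt{K|I|}$ otherwise.

Each significant phase of length $n$ has an arm whose regret on that phase is at most $r(n)$. Hence
$$\Psi_{\rm gap}\le2\Psi\le4\sum_ir(\tau_{i+1}-\tau_i).\tag{3}$$

## 3 Dynamic Regret Lower Bounds

Fix $0\le\Delta_1\le\dots\le\Delta_{K-1}$. Let $\mathcal P(S,\boldsymbol\Delta)$ consist of the environments that have a segmentation with the following properties:

- It has at most $S$ segments, and $A=0$.
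- At each $t\in I_i$, the gaps $\delta_t(a)$ of the arms $a\neq u_i$, sorted increasingly, are at least $\Delta_1,\dots,\Delta_{K-1}$.

Set
$$M(S,\boldsymbol\Delta)=\min\Big\{T,\ \min_{\epsilon>0}\Big(\epsilon T+\frac S\epsilon\sum_{a=1}^{K-1}\frac1{\epsilon+\Delta_a}\Big)\Big\}.$$
If every $\Delta_a$ equals $\Delta$, then $M\asymp\min\{T,(KS)^{1/3}T^{2/3},\sqrt{KST/\Delta}\}$.

**Theorem 1.** *Let $K\ge3$, $3\le S\le T$ and $\Delta_{K-1}\le1/24$. For every weight $w$ and every algorithm, even one that knows $S$ and $\boldsymbol\Delta$, some environment in $\mathcal P(S,\boldsymbol\Delta)$ has $\mathbb E[\mathrm{Reg}]\gtrsim M(S,\boldsymbol\Delta)$.*

The proof is in Appendix A. These environments have $\tilde L\le S$, because no interval $[\tau_i,\tau_{i+1}]$ lies within one segment. The case $\boldsymbol\Delta=0$ thus recovers the lower bound of Suk and Agarwal. The dependence on the gaps is new.

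## 4 Dynamic Regret Upper Bounds

### 4.1 An Oracle Inequality Without Logarithms

**Theorem 2.** *The meta-algorithm of Section 5.3 with base algorithm* Audit *takes only $K$ and $w$ as input. For every $T$ and every environment, it satisfies*
$$\mathbb E[\mathrm{Reg}]\lesssim\Psi=\min_{(I_i,u_i)_i}\ \sum_i\Big(\delta_{I_i}(u_i)+K^{1/3}|I_i|^{2/3}\Big).$$

The proof is in Appendix C.

**Corollary 3.** *The same algorithm satisfies*
$$\mathbb E[\mathrm{Reg}]\lesssim\sum_iK^{1/3}(\tau_{i+1}-\tau_i)^{2/3}\le \tilde L^{1/3}K^{1/3}T^{2/3}.$$
*With $V_T=\sum_{t\ge2}\max_{a,a'}|P_t(a,a')-P_{t-1}(a,a')|$, it also satisfies $\mathbb E[\mathrm{Reg}]\lesssim (KV_T)^{1/4}T^{3/4}+K^{1/3}T^{2/3}$.*

*Proof.* The first claim follows from (3) and Jensen's inequality. For the second, use segments of length $m\le T$, the last possibly shorter, and let $u_i$ be a winner at the start of $I_i$. Then $\Psi\le2mV_T+2K^{1/3}Tm^{-1/3}$. Take $m=\min\{T,\lceil K^{1/4}(T/V_T)^{3/4}\rceil\}$. ∎

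Together with Theorem 1, this determines the minimax regret for at most $S$ significant phases up to a universal constant, for $K\ge3$ and $3\le S\le T$. Not knowing $S$ or $T$ costs only a constant factor.

### 4.2 Gap-Dependent Rates

**Theorem 4.** *The meta-algorithm with base algorithm* Race *takes only $K$, $w$ and $T$ as input. In every environment it satisfies*
$$\mathbb E[\mathrm{Reg}]\lesssim\log K\,\log^2T\cdot\Psi_{\rm gap}.$$

The proof is in Appendix D. By (3), Theorem 4 also implies (1). Using one value of $\epsilon$ on all segments gives the following match to Theorem 1.

**Corollary 5.** *For all $S$ and $\boldsymbol\Delta$ simultaneously, this algorithm has $\mathbb E[\mathrm{Reg}]\lesssim\log K\log^2T\cdot M(S,\boldsymbol\Delta)$ on $\mathcal P(S,\boldsymbol\Delta)$. For constant gaps the bound is $\tilde O(\sqrt{KST})$.*

**An example separating the three bounds.** Let $K=2$, let $w$ be uniform, and let $T=N^2$ with $N\ge32$. Divide time into periods of $N$ rounds. Set $P_t(1,2)=0$ in the last 16 rounds of each period and $P_t(1,2)=1$ elsewhere.

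In every period, each arm has regret $8>r(15)$ on some 16 consecutive rounds. All significant phases are therefore shorter than $2N$, and the sum in (1) is at least $T^{5/6}$. In contrast, the single segment with arm 1 has $A=8N$, and $\epsilon=1/N$ gives $\Phi\le19N$. So Theorem 2 gives $O(T^{2/3})$ and Theorem 4 gives $\tilde O(\sqrt T)$.

## 5 Algorithmic Design

To *query* an arm $a$ is to duel it against an opponent drawn from $w$. This costs at most 1 and returns a $\mathrm{Ber}(b_t(a))$ outcome, as in the Borda reduction of Jamieson et al. (2015). To *play* $a$ is to choose the pair $(a,a)$, which costs $\delta_t(a)$.

One run of a base algorithm is a *stage*. It has an index $k\ge0$ and a *budget* $R=K4^k$, and it ends with an *alarm* or a *timeout*.

### 5.1 Base Algorithm – Audit

**Learners.** We use the Tsallis-entropy method of Audibert and Bubeck (2009). An *$(m,v)$-learner* runs for $m$ rounds and is *called* with probability $v$ in each. With $\eta=\sqrt{v/m}$, it maintains the probability vector
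$$p_t=\arg\min_p\Big\{\eta\sum_{s<t}\langle p,\hat\ell_s\rangle-2\sum_a\sqrt{p(a)}\Big\},$$
where $s$ ranges over its own earlier rounds. When called, it queries $a\sim q_t=(p_t+\mathrm{Unif}[K])/2$, sees the outcome $X$, and sets $\hat\ell_t=(1-X)e_a/(vq_t(a))$. Here $e_a$ is the $a$-th basis vector. Otherwise $\hat\ell_t=0$.

**Blocks.** A stage has at most $2^k$ *chunks*, each of $R$ consecutive rounds. Repeatedly quartering a chunk gives a tree of *blocks*. A block of level $j\in\{0,\dots,k\}$ has length $K4^j$. With universal constants $c_0$ and $\Lambda$ fixed in Appendix C, set
$$d_j=3+\min\{j,k-j\},\qquad\rho_j=2c_0K2^jd_j^2,\qquad\lambda_j=2^{-k}d_j^{-2}.$$

The stage has a *leader*, which is a $(K8^k,2^{-k-1})$-learner. Its probability vector is denoted $\pi_t$. Each block of level $j\ge1$ has its own *challenger*, which is a $(K4^j,1/(2d_j^2))$-learner. The calling probabilities in a round sum to at most 1.

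**The procedure.** Each chunk $C$ is handled as follows.

1. At its start, *mark* each block of level $j\ge1$ independently with probability $\lambda_j$.
2. In each round, call at most one learner, with the stated probabilities and fresh randomness. Carry out the query if that learner is the leader, or is a challenger whose block is contained in (or equal to) a marked block. In all other cases play an arm drawn from $\pi_t$.
3. For a block $B$ of level $j\ge1$, let $G(B)=\sum_{t\in B}\langle\pi_t-p_t,\hat\ell_t\rangle$, where $p_t$ and $\hat\ell_t$ belong to its challenger. Put $U=0$ at level 0. Writing $\Sigma(B)$ for the sum of $U$ over the four children of $B$, define
$$U(B)=\Big(\operatorname{median}\{\Sigma(B),\,G(B),\,\Sigma(B)+8\rho_j\}-\rho_j\Big)_+,\qquad Z(B)=U(B)-\Sigma(B).\tag{4}$$
These quantities can be computed whenever $B$ is marked.
4. At the end of the chunk, compute $Y(C)=\sum_{B\text{ marked}}Z(B)/\lambda_{\mathrm{level}(B)}$. Raise an alarm if the sum of $Y$ over the stage's chunks so far exceeds $\Lambda R$.

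After $2^k$ chunks without an alarm, the stage times out.

### 5.2 Base Algorithm – Race

Let $\iota=\lceil300\log T\rceil$ and $J=\lceil\log_4T\rceil$. For $j\ge0$ put
$$\theta_j=2^{-j},\qquad h_j=K\iota2^j,\qquad m_j=K\iota4^j.$$

A *race* $(s,j)$ is a run of successive elimination (Even-Dar et al., 2006) on the window $[s,s+m_j)$. It has its own set of *survivors*, initially $[K]$. Once launched, it is *live* while its window lasts and it has at least two survivors.

The stage begins with candidate set $\mathcal A=[K]$ and no races. Round $t$ proceeds as follows.

1. For each $j\in[J]$, launch race $(t,j)$ independently with probability $\theta_j/R$.
2. Draw $a_t$ uniformly from $[K]$. If it survives in some live race, query it. Otherwise play a uniformly random arm of $\mathcal A$.
3. For each survivor $a$ of a live race, let $\hat b_t(a)$ be $K$ times the outcome if $a_t=a$, and 0 otherwise.
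4. Each live race $(s,j)$ removes every survivor $a$ for which some survivor $a'$ has $\hat b_{[s,t]}(a')-\hat b_{[s,t]}(a)>h_j$. Removed arms also leave $\mathcal A$.
5. Raise an alarm if $\mathcal A=\emptyset$. Otherwise, time out if the stage has made $R$ queries or lasted $R^2/K$ rounds.

### 5.3 Non-Stationary Meta-Algorithm

Start with a stage of index 0. After a timeout, increase the index by one. After an alarm, reset it to 0. No data pass between stages. An *episode* is a maximal run of stages that starts at index 0 and ends at the next alarm or at round $T$.

Restarting on the evidence of randomly scheduled tests goes back to Auer et al. (2019) and Chen et al. (2019). It is also the approach of Suk and Kpotufe (2022) and of Suk and Agarwal (2024).

## 6 Challenges of the Regret Analysis

**Counting regret once.** Tests at different time scales can all detect the same regret. Adding their reports can overstate it by a logarithmic factor and cause needless restarts. Recursion (4) credits a block only with what its children have not already found. Consequently $U$ is essentially at most the leader's dynamic regret, and at least the leader's regret to any segmentation, minus penalties.

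**Auditing cheaply.** Computing $U$ on every chunk would require queries in a constant fraction of rounds. We instead sample the increments $Z$, as in randomized multilevel Monte Carlo (Rhee and Glynn, 2015). The weights $d_j$ grow away from both the finest and the coarsest level. This makes every sum over levels converge.

**Adapting to gaps.** A race stops querying an arm once it is clearly worse, so its cost reflects the current gaps. Because the budget grows with the number of queries, the launch rate adjusts to this cost. The precision $\epsilon$ in $\Phi$ appears only in the analysis.

## 7 Conclusion and Future Questions

The Borda theorem of Suk and Agarwal holds with no logarithmic loss and for arbitrary segmentations. With separated winners, its $T^{2/3}$ rate improves to $\sqrt T$.

Our two upper bounds use different base algorithms, and we do not know whether one algorithm achieves $O(\Psi_{\rm gap})$ without logarithms. The coefficient of $A$ in our bounds exceeds one, so they bound dynamic regret and not switching regret. Unknown weights and Condorcet regret are not treated here.

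## Appendix A. Proof of the Lower Bound (Theorem 1)

We combine the two-group matrices of Saha et al. (2021) and Suk and Agarwal (2024) with the hidden-window argument of Garivier and Moulines (2011).

**Parameters.** Let $\mathcal B$ consist of the $\lfloor K/2\rfloor$ arms of largest weight, so that $\beta=w(\mathcal B)\ge1/3$. Name the other arms $0,1,\dots,g$, and note that $g\ge(K-1)/3$. Put
$$S'=\lfloor S/3\rfloor,\qquad n=\lfloor T/S'\rfloor,\qquad H(\epsilon)=\sum_{a=1}^g\frac1{\max\{\epsilon,\Delta_a\}}.$$

Let $\epsilon$ be the largest number in $(0,1/24]$ with $n\epsilon^2\le H(\epsilon)$. Set $R=n\epsilon$, $\gamma_0=0$, and $\gamma_a=\max\{\epsilon,\Delta_a\}$ for $1\le a\le g$. Either $\epsilon=1/24$ or $n\epsilon^2=H(\epsilon)\ge24$. In both cases $R\ge1/24\ge\gamma_a$.

**Environments on $n$ rounds.** Duels within $\mathcal B$, and within its complement, are fair. In the *null* environment,
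$$P(a,a')=3/4-\gamma_a/\beta\qquad(a\notin\mathcal B,\ a'\in\mathcal B).$$
Arm $a\notin\mathcal B$ has score $1/2+\beta/4-\gamma_a$, so its gap is $\gamma_a$. Arms in $\mathcal B$ have score at most $1/2$, so their gaps are at least $1/12$.

For each $1\le a\le g$, pack the $n$ rounds with disjoint windows of length $\lceil R/\gamma_a\rceil\le\min\{n,2R/\gamma_a\}$. There are at least $\gamma_a/(4\epsilon)$ of them. The *alternative* $(a,W)$ changes $P(a,a')$ to $3/4+\gamma_a/\beta$ for $a'\in\mathcal B$ during window $W$. There, $a$ is the winner, arm 0 has gap $\gamma_a$, and the remaining gaps grow by $\gamma_a$.

Every such environment has at most three stationary pieces and meets the gap requirement.

**One of them forces regret at least $10^{-5}R$.** Suppose the expected regret under the null is less than $10^{-5}R$. Let $N(a,W)$ count the duels between $a$ and $\mathcal B$ during $W$. Each costs at least $1/24$, so
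$$\sum_{(a,W)}\mathbb E_0N(a,W)\le24\cdot10^{-5}R,\qquad\text{while}\qquad\sum_{(a,W)}\gamma_a^{-2}\ge\frac{H(\epsilon)}{4\epsilon}\ge\frac R4.$$
Hence some $(a,W)$ has $\gamma_a^2\,\mathbb E_0N(a,W)\le96\cdot10^{-5}$.

Only these duels distinguish that alternative from the null. Their means under the two environments lie in $[5/8,7/8]$ and differ by at most $6\gamma_a$. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, each contributes at most $330\gamma_a^2$ to the KL divergence. By the chain rule and Pinsker's inequality, the total variation distance is at most $1/2$.

Consider the event that $a$ makes up at least half of the arms selected during $W$. Under the null it forces regret at least $R/2$, so it has probability at most $2\cdot10^{-5}$. Under the alternative, its complement therefore has probability at least $1/4$, and it forces regret at least $R/2$. The alternative thus has expected regret at least $R/8$.

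**Concatenation.** Choose such an environment for each of $S'$ consecutive periods in turn, treating earlier observations as the algorithm's internal randomness. Repeat the last matrix in any leftover rounds. The result lies in $\mathcal P(S,\boldsymbol\Delta)$ and has expected regret at least $10^{-5}S'n\epsilon\gtrsim\epsilon T$.

If $\epsilon=1/24$, we are done. Otherwise $\sum_{a<K}(\epsilon+\Delta_a)^{-1}\le3H(\epsilon)=3n\epsilon^2$. Since $Sn\le5T$, this gives $M(S,\boldsymbol\Delta)\le16\epsilon T$. ∎

## Appendix B. Regret Analysis Preliminaries

If $T<K$, then $\mathrm{Reg}\le T=\phi(T)\le\Psi_{\rm gap}\le2\Psi$. So assume $T\ge K$. Fix any segmentation, and write $A(F)=\sum_i\delta_{F\cap I_i}(u_i)$ for a set $F$ of rounds. We may suppose that independent outcomes $X_t(a)\sim\mathrm{Ber}(b_t(a))$ exist for all $t,a$, and that a query reveals one of them.

Let $\mathcal R$ be the sum of the budgets of all stages begun by round $T$. Let $R_E$ be the budget of the last stage of episode $E$. Budgets quadruple within an episode, so
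$$\mathcal R\le\tfrac43\sum_ER_E.\tag{5}$$
Every budget is at most $4T$, because a stage with budget $R$ needs at least $R$ rounds to time out.

An interval is *cut* if it meets more than one segment. An episode is *clean* if it is neither cut nor the final one. A clean episode lies in one segment and ends with an alarm. Any other episode that meets $I_i$ contains the first or last round of $I_i$. Therefore, for any numbers $x_i\ge0$,
$$\sum_{E\text{ not clean}}\ \sum_{i:\,I_i\cap E\ne\emptyset}x_i\le2\sum_ix_i.\tag{6}$$

## Appendix C. Dynamic Regret Analysis of Audit (Theorem 2)

Consider the *virtual run* of a stage, in which every called challenger receives its outcome regardless of the marks. Given the history before the stage, the virtual run is independent of the stage's marks. It defines $G$, $U$ and $Z$ on all blocks, and it agrees with the real run on everything the algorithm uses.

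Write $\mathbb E_B$ for expectation given the history before block $B$. Let $\ell_t=1-b_t$, which is the conditional mean of every learner's $\hat\ell_t$. Let
$$D(B)=\sum_{t\in B}\langle\pi_t,\delta_t\rangle$$
be the leader's dynamic regret on $B$.

### C.1 Estimation Bounds

**Lemma 6.** *Let $\alpha=\sqrt{Km/v}$. On any initial stretch in which an $(m,v)$-learner is called $Q$ times, every arm $u$ satisfies*
$$\sum_t\langle p_t-e_u,\hat\ell_t\rangle\le\alpha\big(2+4Q/(mv)\big).$$

*Proof.* The follow-the-regularized-leader inequality (Lattimore and Szepesvári, 2020, Theorem 28.5) bounds the left side by
$$\frac{2\sqrt K}\eta+\sum_{t,a}\Big[(p_t(a)-p_{t+1}(a))\hat\ell_t(a)-\frac{(\sqrt{p_t(a)}-\sqrt{p_{t+1}(a)})^2}{\eta\sqrt{p_t(a)}}\Big].$$
Use $p-p'\le2\sqrt p(\sqrt p-\sqrt{p'})$ and maximize the resulting quadratic. This bounds each bracket by $\eta p_t(a)^{3/2}\hat\ell_t(a)^2$. Since $p_t\le2q_t$ and $q_t\ge1/(2K)$, each call contributes at most $4\eta\sqrt K/v^2$. Substitute $\eta=\sqrt{v/m}$. ∎

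**Lemma 7.** *There is a universal $c_0\ge1$ with the following property. Let $\sigma_j=c_0K2^jd_j$, let $B$ have level $j\ge1$, and let $u$ be any arm. Then $\mathbb E_Be^{\xi/\sigma_j}\le2$ for both*
$$\xi=G(B)-D(B)\qquad\text{and}\qquad\xi=D(B)-\delta_B(u)-G(B).$$

*Proof.* The challenger of $B$ has $\alpha=\sqrt2K2^jd_j$. It also has $mv\ge K/8$, because $d_j\le2^{j+1}$.

For predictable probability vectors $x_t$, let $N(x)=\sum_{t\in B}\langle x_t,\hat\ell_t-\ell_t\rangle$. The variable $\langle x_t,\hat\ell_t\rangle$ lies in $[0,2K/v]$ and has conditional mean at most 1. So $N(x)$ is a martingale sum with increments bounded by $2K/v\le6\alpha$ and total conditional variance at most $2\alpha^2$. The same holds for $\alpha(Q/(mv)-1)$, with bounds $4\alpha$ and $4\alpha^2$.

Since $\langle p_t,\delta_t\rangle\ge0$, we have $G(B)-D(B)\le N(\pi)-N(p)$. Also,
$$D(B)-\delta_B(u)-G(B)=N(e_u)-N(\pi)+\sum_{t\in B}\langle p_t-e_u,\hat\ell_t\rangle.$$
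By Lemma 6, each $\xi$ is therefore at most $6\alpha$ plus a martingale sum with increments $O(\alpha)$ and total conditional variance $O(\alpha^2)$. For large $c_0$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E_Be^{\xi/\sigma_j}\le\exp\big(6\alpha/\sigma_j+O(\alpha^2/\sigma_j^2)\big)\le2.\qquad∎$$

### C.2 Accuracy of the Audit

Note that $\rho_j=2d_j\sigma_j\ge5\sigma_j$ and $\rho_0\ge K$. Also $|d_j-d_{j-1}|\le1$, so $\rho_j/\rho_{j-1}\ge2(3/4)^2>1$. Finally, $2^k\rho_k=18c_0R$.

**Lemma 8.** *For every block $B$ of level $j$ and every arm $u$,*
$$\mathbb E_B\big(U(B)-D(B)\big)_+\le4^{-d_j}\rho_j,\qquad\mathbb E_B\big[D(B)-U(B)\big]\le\delta_B(u)+3\rho_j.$$

*Proof.* Let $z(B)$ denote either $(U(B)-D(B))_+$ or $(D(B)-\delta_B(u)-2\rho_j-U(B))_+$. Both vanish at level 0. For $j\ge1$, let $\xi$ be the corresponding variable of Lemma 7, and let $B'$ range over the children of $B$. We claim that
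$$z(B)\le\Big(\max\Big\{\sum_{B'}z(B'),\ \xi\Big\}-\rho_j\Big)_+.\tag{7}$$
For the first choice of $z$, this follows from $U\le(\max\{\Sigma,G\}-\rho_j)_+$ and $D\ge0$. For the second, use $U\ge\min\{G,\Sigma+8\rho_j\}-\rho_j$ together with
$$D(B)-\delta_B(u)-\Sigma(B)-8\rho_j\le\sum_{B'}z(B'),$$
which holds because $\rho_{j-1}\le\rho_j$.

We now prove $\mathbb E_Be^{5z(B)/\rho_j}-1\le4^{-d_j}$ by induction on $j$. For $x\ge0$ we have $e^{(x-5)_+}-1\le e^{-5}(e^x-1)$. So (7) gives
$$e^{5z(B)/\rho_j}-1\le e^{-5}\Big(\prod_{B'}e^{5z(B')/\rho_{j-1}}-1\Big)+e^{(\xi-\rho_j)/\sigma_j}.$$
Condition successively on the history before each child, and apply Lemma 7 to the last term. The expectation is at most
$$e^{-5}\big((1+4^{-d_{j-1}})^4-1\big)+2e^{-2d_j}\le\big(20e^{-5}+2(4/e^2)^3\big)4^{-d_j}\le4^{-d_j}.$$
Hence $\mathbb E_Bz(B)\le4^{-d_j}\rho_j$, which proves both claims. ∎

**Lemma 9.** *Every chunk $C$ satisfies $\mathbb E_CY(C)=\mathbb E_CU(C)$ and*
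$$\mathbb E_C\big(Y(C)-U(C)\big)^2\lesssim R\,\mathbb E_CD(C)+2^{-k}R^2.$$

*Proof.* The sum of $Z(B)$ over the blocks of positive level telescopes to $U(C)$. Given the virtual run, $Y(C)$ therefore has mean $U(C)$ and variance at most $\sum_BZ(B)^2/\lambda_{\mathrm{level}(B)}$.

By (4), $-\rho_j\le Z(B)\le7\rho_j$. Also $|Z(B)|\le U(B)+\Sigma(B)$. Applying Lemma 8 to $B$ and to its children gives
$$\mathbb E_CZ(B)^2\lesssim\rho_j\big(\mathbb E_CD(B)+4^{-d_j}\rho_j\big).$$
There are $4^{k-j}$ blocks of level $j$. The expected variance is thus at most a constant times
$$K2^k\,\mathbb E_CD(C)\sum_{j=1}^k2^jd_j^4+K^28^k\sum_{j=1}^kd_j^6\,4^{-d_j}.$$
The first sum is $O(2^k)$, since $d_j\le3+k-j$. The second is $O(1)$, since $d_j$ takes each value at most twice. ∎

### C.3 Bounding the Sum of the Budgets

Call an alarm *false* if its stage lies in a single segment $I_i$ and $u_i$ has regret at most $R$ on that stage.

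**Lemma 10.** *For a large enough universal $\Lambda$, each stage raises a false alarm with probability at most $1/4$, given the history before it.*

*Proof.* Suppose the stage starts in $I_i$. Take the longest initial sequence of its $2^k$ planned chunks that lies in $I_i$ and on which $u_i$ has regret at most $R$. This sequence is determined when the stage starts, and a false alarm must occur within it. Continue the stage through these chunks, ignoring alarms.

The leader has $\alpha=\sqrt2R$. Taking expectations in Lemma 6 gives $\mathbb E\sum_CD(C)\le R+6\sqrt2R\le10R$. Lemma 8 then gives $\mathbb E\sum_CU(C)\lesssim R$.

By Lemma 9, the partial sums of $Y-U$ form a martingale with final second moment $O(R^2)$. Since $U\ge0$, Doob's inequality shows that the largest partial sum of $Y$, including the empty sum, has expectation $O(R)$. The constant does not depend on $\Lambda$, so Markov's inequality completes the proof. ∎

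A clean episode $E$ either ends with a false alarm or has $R_E\le A(E)$.

Now let $E$ not be clean. If its last stage has index $k\ge1$, the previous stage lasted $K8^{k-1}$ rounds. Hence
$$R_E=4r(K8^{k-1})\le4\sum_{i:\,I_i\cap E\neq\emptyset}r(n_i).$$
A stage of index 0 has $Y=0$ and raises no alarm. So only the final episode can end at index 0, and then $R_E=K\le r(T)\le\sum_ir(n_i)$.

Combining these cases with (5), (6) and Lemma 10 yields
$$\mathbb E\mathcal R\le\tfrac43\Big(\tfrac14\mathbb E\mathcal R+A+9\sum_ir(n_i)\Big).$$
Since $\mathcal R$ is bounded, we may rearrange to get
$$\mathbb E\mathcal R\le2A+18\sum_ir(n_i).\tag{8}$$

### C.4 Bounding the Regret of a Stage

Let $\mathrm{cut}(B)$ be the sum of $\rho_{\mathrm{level}(B')}$ over the cut blocks $B'\subseteq B$. For every block $B\subseteq[T]$ of level $j$,
$$\mathbb E_B[D(B)-U(B)]\le A(B)+3\rho_j+13\,\mathrm{cut}(B).\tag{9}$$
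At level 0 this holds because $D(B)\le K\le\rho_0$. If $B$ is not cut, it is Lemma 8. Otherwise it follows by induction from $U(B)\ge\Sigma(B)-\rho_j$ and $\rho_j+12\rho_{j-1}\le13\rho_j$.

Condition on the history before a stage. Let $C$ range over the chunks that the stage begins and that fit inside $[T]$. Whether a chunk is included is determined before it starts. No alarm precedes the last included chunk, and $D(C)\le R$. Therefore
$$\sum_CY(C)\le\Lambda R+R+\sum_C\big(U(C)-D(C)\big)_++\Big(\sum_C\big(Y(C)-U(C)\big)^2\Big)^{1/2}.$$

Put $\bar D=\mathbb E\sum_CD(C)$. Lemmas 8 and 9 and Jensen's inequality give
$$\mathbb E\sum_CU(C)=\mathbb E\sum_CY(C)\le O\Big(R+\sqrt{R\bar D+R^2}\Big)\le\tfrac12\bar D+O(R).$$
Summing (9) over the included chunks, we obtain
$$\bar D\lesssim R+\mathbb E\sum_C\big(A(C)+\mathrm{cut}(C)\big).\tag{10}$$

In expectation, the leader makes at most $R/2$ queries, and marked blocks cover at most $K8^k\sum_j\lambda_j\le R$ rounds. A chunk interrupted by the horizon costs at most $R$. So the expected regret of the stage is at most $\bar D+3R$.

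### C.5 Summing Regret Over Stages

Across all stages, the level-$j$ blocks of included chunks are disjoint and have length $K4^j$. At most two of the cut ones meet any given segment. Counting the rounds they cover shows that their number is at most $\sum_i\min\{n_i/(K4^j),2\}$.

In every stage, $\rho_j\le2c_0K2^j(3+j)^2\lesssim r(K4^j)$. Summing over the included chunks of all stages,
$$\sum_C\mathrm{cut}(C)\lesssim\sum_i\sum_{j\ge0}r(K4^j)\min\Big\{\frac{n_i}{K4^j},1\Big\}\lesssim\sum_ir(n_i).$$
The last step holds because the terms decay geometrically on both sides of $K4^j=n_i$.

Summing (10) over stages now gives $\mathbb E[\mathrm{Reg}]\lesssim\mathbb E\mathcal R+A+\sum_ir(n_i)$. Apply (8) and minimize over segmentations. ∎

## Appendix D. Dynamic Regret Analysis of Race (Theorem 4)

Write $\Phi_i=\Phi(I_i,u_i)$ and $\Gamma=A+\sum_i\Phi_i$. Let $\epsilon_i$ attain the minimum in $\Phi_i$. By the AM–GM inequality,
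$$H_i:=\sum_{t\in I_i}\sum_{a\ne u_i}\frac1{\epsilon_i+\delta_t(a)}\le\frac{\Phi_i^2}4.\tag{11}$$

### D.1 Regular Races and the Good Event

Give each potential race $(s,j)\in[T]\times[J]$ the *mass* $\theta_j$. A race with $s\in I_i$ and window $W$ is *regular* if
$$\theta_j\ge\epsilon_i,\qquad W\subseteq I_i,\qquad\delta_W(u_i)\le h_j/2.$$
A race is *heavy for $a$* if $\delta_W(a)>2h_j$. Both notions are deterministic.

**Lemma 11.** *The irregular races have total mass $\nu\lesssim\iota\Gamma$. The expected sum of the budgets of the stages that launch an irregular race is at most $\nu$.*

*Proof.* Consider the races that start in $I_i$.

- Those failing the first condition have mass at most $2\epsilon_in_i\le2\Phi_i$.
- Those failing the second have mass at most $\sum_{j\ge1}\theta_j\min\{n_i,m_j\}\le\min\{n_i,4\sqrt{K\iota n_i}\}\le4\sqrt\iota\,\Phi_i$, by (2).
- Each round lies in at most $m_j$ windows of level $j$. So at most $2m_j\delta_{I_i}(u_i)/h_j$ such windows inside $I_i$ fail the third condition. Over all levels, their mass is at most $2J\delta_{I_i}(u_i)$.

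This proves the first claim. For the second, note that the budget in force at round $s$ is determined before that round. Its product with the indicator of launching $(s,j)$ therefore has expectation $\theta_j$. ∎

Define $\hat b_t(a)=K\mathbf 1\{a_t=a\}X_t(a)$ for all $t$ and $a$. This agrees with every value the algorithm uses. Draw the launch coins in advance for every race and every possible budget $R\le4T$. Let $\mathcal E$ be the event that both of the following hold.

1. For all arms $a$, levels $j\in[J]$ and intervals $F\subseteq[T]$ with $|F|\le m_j$, we have $|\hat b_F(a)-b_F(a)|\le h_j/4$.
2. For all arms $a$, budgets $R$ and intervals $F\subseteq[T]$, consider the regular races that are heavy for $a$ and have their windows in $F$. If their total mass exceeds $\iota R$, then one of their coins for budget $R$ is a success.

The $\hat b_t(a)$ are independent over $t$, lie in $[0,K]$, and have mean $b_t(a)$ and variance at most $K$. Since $h_j^2=K\iota m_j$ and $h_j\le m_j$, Bernstein's inequality bounds each failure probability in item 1 by $2e^{-\iota/35}$. Each failure probability in item 2 is at most $e^{-\iota}$. Each item has at most $T^4$ cases, so $\mathbb P(\mathcal E^c)\le1/T$.

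**Lemma 12.** *On $\mathcal E$, a regular race $(s,j)$ with $s\in I_i$ never removes $u_i$. If it is live in round $t$ and arm $a$ survives that round, then $\delta_{[s,t]}(a)\le2h_j$.*

*Proof.* On $[s,t]$, the estimated advantage of any arm over $u_i$ is at most $\delta_{[s,t]}(u_i)+h_j/2\le h_j$. So $u_i$ is not removed. If $a$ survives, the estimated advantage of $u_i$ over $a$ is at most $h_j$, and the true advantage is at most $3h_j/2$. Add $\delta_{[s,t]}(u_i)\le h_j/2$. ∎

### D.2 Bounding the Number of Queries

Call a launched race starting in $I_i$ *cheap* if it is regular and its stage has budget at least $\iota\Phi_i$. Let $Q^*$ count the rounds in which $a_t$ survives in a live cheap race.

**Lemma 13.** $\mathbb E[Q^*\mathbf 1_{\mathcal E}]\le4J\sum_i\Phi_i$.

*Proof.* Suppose round $t$ is counted because of a race $(s,j)$ in $I_i$. A live race has at least two survivors, so some survivor $a\ne u_i$ has $a_t\in\{a,u_i\}$. Put $x_{t'}=\epsilon_i+\delta_{t'}(a)$ for $t'\in I_i$. On $\mathcal E$, Lemma 12 gives
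$$x_{[s,t]}\le2h_j+1+\epsilon_im_j\le4h_j.$$

Fix $i$, an arm $a\neq u_i$ and a level $j$ with $\theta_j\ge\epsilon_i$. We count the intervals $[s,t]\subseteq I_i$ with $x_{[s,t]}\le4h_j$. Split $I_i$ from left to right into maximal pieces whose $x$-sum is at most $4h_j$. This is possible because $x_t\le2$. Let the pieces have lengths $l_1,l_2,\dots$.

By maximality, each counted interval meets at most two pieces. By Cauchy–Schwarz on each piece, the number of counted intervals is at most
$$\sum_q(l_q^2+l_ql_{q+1})\le2\sum_ql_q^2\le8h_j\sum_{t\in I_i}\frac1{x_t}.$$

For each such interval, the probability that $(s,j)$ is launched as a cheap race and that $a_t\in\{a,u_i\}$ is at most $\frac{\theta_j}{\iota\Phi_i}\cdot\frac2K$. Since $\theta_jh_j=K\iota$, summing gives $\mathbb E[Q^*\mathbf 1_{\mathcal E}]\le16J\sum_iH_i/\Phi_i$. Apply (11). ∎

### D.3 Bounding the Sum of the Budgets

Work on $\mathcal E$. The last stage of a clean episode in $I_i$ removes $u_i$. By Lemma 12, it launched an irregular race.

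A removal requires a true cumulative advantage greater than $h_1/2\ge K$. A stage of index 0 lasts at most $K$ rounds, so it raises no alarm. Thus only the final episode can end at index 0, and then $R_E=K\le\phi(T)\le\Gamma$.

Consider any remaining episode $E$, and let $\Phi(E)=\sum_{i:\,I_i\cap E\ne\emptyset}\Phi_i$. Its penultimate stage has budget $R=R_E/4$ and timed out. If that stage lasted $R^2/K$ rounds, then $R=\phi(R^2/K)\le\phi(|E|)\le\Phi(E)$. Otherwise it made $R$ queries. So at least one of the following holds:

- $R\le\iota\Phi(E)$.
- The stage launched an irregular race.
- The stage made $R$ queries, all counted by $Q^*$.

Combining (5), (6) and Lemmas 11 and 13 gives
$$\mathbb E[\mathcal R\mathbf 1_{\mathcal E}]\lesssim\iota\Gamma.\tag{12}$$

### D.4 Bounding the Regret of Candidate Arms

The next lemma shows that large regret creates many heavy races, however it is spread over time.

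**Lemma 14.** *Let $F\subseteq[T]$ be an interval. Let $\mu$ be the mass of the races that are heavy for $a$ and have their windows in $F$. Then*
$$\delta_F(a)\le24\sqrt{K\iota|F|}+2\mu.$$

*Proof.* The claim is trivial if $|F|\le m_0$. Otherwise let $j^*\le J$ be the least level with $m_{j^*}\ge|F|$. Then $h_{j^*}\le2\sqrt{K\iota|F|}$. Put $x_t=\delta_t(a)$ on $F$ and $x_t=0$ elsewhere, and define
$$f_j=\frac1{m_j}\sum_{s\in\mathbb Z}\big(x_{[s,s+m_j)}-2h_j\big)_+ .$$
Since $h_0=m_0$, we have $f_0=0$. At most $2m_{j^*}$ windows of level $j^*$ meet $F$, so $f_{j^*}\ge\delta_F(a)-4h_{j^*}$.

Split a window $W$ of level $j$ into four windows $W'$ of level $j-1$. Because $8h_{j-1}-2h_j=2h_j$,
$$(x_W-2h_j)_+\le\sum_{W'}(x_{W'}-2h_{j-1})_++2h_j\mathbf 1\{x_W>2h_j\}.$$
Summing over windows gives
$$f_j\le f_{j-1}+2\theta_j\,\#\{s:x_{[s,s+m_j)}>2h_j\}.$$
At most $2m_j$ windows meet $F$ without lying inside it, and they contribute at most $4h_j$. Summing over levels gives $f_{j^*}\le2\mu+8h_{j^*}$. Hence $\delta_F(a)\le2\mu+12h_{j^*}$. ∎

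Work on $\mathcal E$ and fix a stage with budget $R$. Let $\nu'$ be the mass of all irregular races, launched or not, whose start lies in this stage. For an arm $a$, let $F$ be the interval of rounds of the stage at whose end $a$ is still in $\mathcal A$.

Consider a regular race that is heavy for $a$ and has its window in $F$. Its segment's arm $u_i$ differs from $a$. Had this race been launched, both $a$ and $u_i$ would have survived its whole window, contradicting Lemma 12. So none of these races was launched, and by item 2 of $\mathcal E$ their mass is at most $\iota R$.

Since $|F|\le R^2/K$, Lemma 14 bounds the regret of $a$ while it is a candidate by
$$1+24\sqrt\iota R+2\iota R+2\nu'\lesssim\iota R+\nu'.$$

Let $\mathcal A_t$ be the candidate set at the start of round $t$. Order the arms by when they leave $\mathcal A$, putting those that never leave last. While the $q$-th arm from the end is a candidate, $|\mathcal A_t|\ge q$. Summing over the stage,
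$$\sum_t\frac1{|\mathcal A_t|}\sum_{a\in\mathcal A_t}\delta_t(a)\lesssim(\iota R+\nu')\sum_{q=1}^K\frac1q\lesssim(\iota R+\nu')\log K.\tag{13}$$

### D.5 Summing Regret Over Stages

The expected regret is at most the expected number of queries plus the expectation of the left side of (13), summed over stages. A stage makes at most $R$ queries, and the masses $\nu'$ sum to $\nu$. The event $\mathcal E^c$ contributes at most $2T\cdot\mathbb P(\mathcal E^c)\le2$. By Lemma 11 and (12),
$$\mathbb E[\mathrm{Reg}]\lesssim1+\log K\,\big(\iota\,\mathbb E[\mathcal R\mathbf 1_{\mathcal E}]+\nu\big)\lesssim\iota^2\,\Gamma\log K.$$
Minimizing over segmentations proves Theorem 4. ∎

## Appendix E. Additional Related Work

**Borda regret.** For static regret against adversarial preferences, Saha et al. (2021) obtain order $(K\log K)^{1/3}T^{2/3}$. Akash et al. (2026) combine a static adversarial guarantee with a gap-dependent guarantee for stationary preferences. Neither work tracks a changing winner.

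**Costly feedback.** Our distinction between querying and playing matches the paid-observation model of Seldin et al. (2014). Li and Li (2025) study non-stationary bandits with a prescribed query budget. In the Borda problem, the right number of queries depends on the unknown changes and gaps, and must itself be learned.

**Arbitrary segmentations.** Pasteris et al. (2024) obtain optimal switching regret for all segmentations at once under full information. For ordinary bandits with an oblivious adversary, Zhang (2026) obtains switching regret $O(\sqrt{SKT}\log^4T)$ without knowing $S$. That algorithm uses learners on dyadic intervals to measure improvement over a main learner, and Audit borrows this idea. Its heavy-tailed random learning rates also resemble the launch probabilities of Race. Recursion (4) is a clipped variant of dynamic programming over penalized dyadic partitions (Donoho, 1997).

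**Gaps under non-stationarity.** Garivier and Moulines (2011) showed that unknown changes force regret of order $\sqrt T$ in ordinary bandits, even with large gaps. Suk (2024) studies gap-dependent dynamic regret in that model. There, the worst-case rate for a fixed number of switches is already $\sqrt T$. Under the Borda criterion, Theorems 1 and 4 show that the gaps change the exponent of $T$.
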